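# THE NUMBER OF AUTOMATIC DIFFERENTIATION PRODUCTS NEEDED FOR A GENERIC STRUCTURED JACOBIAN MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\mathbb R^n\to\mathbb R^m$ be evaluated by an acyclic network of subroutines. The Jacobian of each subroutine has a known sparsity pattern, or lies in some other known linear space, and automatic differentiation (AD) can multiply it by a vector on either side. We ask how many such products are needed to obtain the Jacobian of $F$. Arithmetic is exact, and only the products are counted. A lower bound for subroutine $b$ is the number $\kappa_b$ of products it would need if all the other subroutine Jacobians were known. We give a method that, for almost all values of the subroutine Jacobians, uses at most $1+4\kappa_b\lceil\log_2\min(m,n)\rceil$ products with every subroutine $b$, however large and deep the network. The method reduces the network problem to single-matrix seed selection problems, which we do not claim to solve in polynomial time. For general linear spaces the logarithm is necessary. If every subroutine Jacobian is dense, a greedy method attains all the lower bounds exactly, again for almost all values.

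**Key words.** structured Jacobian matrices, sparse Jacobian matrices, automatic differentiation, bicoloring, matrix-vector products, query complexity

**AMS subject classifications.** 65D25, 65F50, 65Y20, 68Q17

## 1. Introduction

Methods for large nonlinear problems often spend much of their time obtaining the Jacobian matrix $J$ of a map $F:\mathbb R^n\to\mathbb R^m$. AD supplies $Jv$ in forward mode and $w^TJ$ in reverse mode, each at a small multiple of the cost $\omega(F)$ of evaluating $F$ [7]. Coleman and Verma [4], and independently Hossain and Steihaug [8], showed how to combine the two modes when $J$ is sparse, extending the column groupings of [2, 5]. For a single sparse matrix the necessary number of products is now well understood. Musco and Ramesh [13] prove that it lies between $d$ and $2d$, where $d$ is the degeneracy of the bipartite graph of the pattern.

A large program, however, is usually assembled from components $F_1,\dots,F_r$. Their Jacobians may be sparse although $J$ is dense, and AD can be applied to each component separately. Coleman and Verma close [4] by proposing this use of AD, and they develop it in [3]. If component $b$ is used in $t_b$ products, the differentiation work is proportional to $\sum_b t_b\,\omega(F_b)$. How small can the numbers $t_b$ be?

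There is a natural lower bound. Suppose that the Jacobians of all components other than $b$ are given free of charge, and let $\kappa_b$ be the number of products with component $b$ that are still needed. Every method has $t_b\ge\kappa_b$. It is far from clear that these bounds can be approached together. The best seed vectors for one component depend on the unknown Jacobians before and after it, and the best seeds for those components depend in turn on this one.

Our main result, Theorem 5.1, is that this circularity costs at most a logarithmic factor. For any acyclic network, and any sparsity patterns or other linear structure in its components, one method achieves

$$\kappa_b\ \le\ t_b\ \le\ 1+4\kappa_b\lceil\log_2\min(m,n)\rceil\qquad\text{for all } b. \tag{1.1}$$

The method always returns the exact $J$. The upper bound holds with probability one for almost all values of the component Jacobians. The factor does not depend on the number of components, their dimensions, or the depth of the network. Since (1.1) holds for each $b$, the same method is nearly optimal whatever the costs $\omega(F_b)$ may be.

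Two further results complete the picture. For general linear structure the logarithm is necessary: there are networks with all $\kappa_b\le1$ in which, for almost all values, every method uses more than $\log_2\min(m,n)$ products with most components (Theorem 6.1). When all components are dense, a greedy method attains $t_b=\kappa_b$ for every $b$ and almost all values (Theorem 4.1). If dense components are connected simply by passing variables, this optimum is the smaller of two minimum vertex cuts.

Our measure of cost is the number of AD products, as in [4, 13]. It is appropriate when the components are expensive. We assume exact real arithmetic and do not charge for storage, for choosing seeds, or for assembling $J$. In the dense case the uncounted work can be done in randomized polynomial time. In the general case it consists of linear algebra and of single-matrix seed selection problems, for which we give no efficient algorithm.

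Earlier ways to exploit structure include the extended Jacobian [3], interface contraction [9], and directed edge separators [16]. The closest optimization result is due to Naumann [15]. For a chain of dense components he finds the best bracketing of forward sweeps, reverse sweeps, and matrix multiplications by dynamic programming. He charges for the matrix multiplications, which we do not. On the other hand, we allow arbitrary networks and sparsity, and we compare with all adaptive methods. To our knowledge no guarantee of this kind was known. The NP-completeness of optimal Jacobian accumulation [14] concerns scalar operations and does not conflict with our results.

Several of our tools are borrowed. The perturbation arguments in Lemmas 4.2 and 5.2 adapt Flanders' argument for spaces of matrices of bounded rank [6]. The subspaces in section 5 are analogues of Kalman's reachable and unobservable subspaces [10]. The conditioning in Lemma 2.1 is standard in lower bounds for matrix-vector algorithms, e.g., [1].

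Section 2 sets up the model, and section 3 defines the single-matrix problem and the lower bound. Dense components are treated in section 4 and general components in section 5. Section 6 shows that the logarithm is needed. Section 7 lists some remaining questions.

## 2. Basics of structured AD

Suppose that $F(x)$ is evaluated in steps $y_b=F_b(u_b)$, $b=1,\dots,r$. Here $u_b$ is a known linear function of $x,y_1,\dots,y_{b-1}$, and $F(x)$ is a known linear function of $x,y_1,\dots,y_r$. Put $C_b=F_b'(u_b)$. The chain rule, applied to the successive states $(x,y_1,\dots,y_b)$, gives

$$J=M_r\cdots M_1,\qquad M_b=A_b+S_bC_bT_b, \tag{2.1}$$

with known matrices $A_b,S_b,T_b$. We allow these matrices to be arbitrary.

Each $C_b$ lies in a known linear space $\mathcal L_b$. The main example is the space of matrices with a given sparsity pattern. Component $b$ is *dense* if $\mathcal L_b$ contains all matrices of its size. The data $(A_b,S_b,T_b,\mathcal L_b)_{b=1}^r$ form a *structure*, and any

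$$C=(C_1,\dots,C_r)\in\mathcal L_1\times\cdots\times\mathcal L_r$$

is an *instance*. In particular, no relation between different components is assumed. "Almost every instance" refers to Lebesgue measure on this space.

Define

$$P_b=M_r\cdots M_{b+1}S_b,\qquad Q_b=T_bM_{b-1}\cdots M_1. \tag{2.2}$$

Replacing $C_b$ by $C_b+E$ changes $J$ by exactly $P_bEQ_b$.

A *product* with component $b$ is an evaluation of $C_bv$ or $w^TC_b$ for one chosen vector. A *method* knows the structure and requests products one at a time. Each request is a measurable function of earlier answers and of random numbers. The method must stop with the exact $J$, for every instance and every outcome of its random choices. We write $t_b$ for the number of products that it makes with component $b$.

Suppose that $C_bV$ and $W^TC_b$ are all the products made with component $b$ up to some stage. The matrices consistent with these answers, called *candidates*, form the affine space $C_b+\mathcal N_b$, where

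$$\mathcal N_b=\{E\in\mathcal L_b:\ EV=0,\ W^TE=0\}.$$

A method can stop only when all candidate instances give the same $J$.

We will need to differentiate identities in which some matrices are not given as smooth functions of the data. Derivations make this easy. A *derivation over* a subfield $k\subset\mathbb R$ is an additive map $\partial:\mathbb R\to\mathbb R$ that obeys the product rule and vanishes on $k$. It acts on matrices entry by entry. We use two facts.

- If a subspace is *defined over* $k$, meaning that it has a basis with entries in $k$, then $\partial$ maps it into itself. This follows by expanding in that basis.
- If $\xi_1,\dots,\xi_s$ are algebraically independent over $k$, then there is a derivation over $k$ with any prescribed real values $\partial\xi_1,\dots,\partial\xi_s$ [11, Chap. VIII, §5].

At a given stage of a method, let $k$ be the field generated by the entries of all $A_b,S_b,T_b$, of fixed bases of the $\mathcal L_b$, and of all random numbers, requests, and answers so far. Then each $\mathcal N_b$ is defined over $k$, and some candidate $\hat C$ has entries in $k$. We call $C$ *generic* at this stage if the coordinates of $C-\hat C$, in a basis of $\prod_b\mathcal N_b$ with entries in $k$, are algebraically independent over $k$. This does not depend on the choice of $\hat C$ or of the basis.

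**LEMMA 2.1.** *For any method and almost every instance, with probability one the instance is generic at every stage.*

*Proof.* Draw $C$ from the standard Gaussian distribution on $\prod_b\mathcal L_b$. Each request depends only on the history and on fresh random numbers. Its answer reveals an orthogonal projection of $C$. By induction, conditionally on the history, $C$ has a nondegenerate Gaussian distribution on the affine space of candidates. The history fixes the countable field $k$, and each nonzero polynomial over $k$ vanishes at the coordinates with probability zero. Fubini's theorem completes the proof. $\square$

## 3. The local problem and a lower bound

Consider one unknown matrix $B$ between two known matrices $P$ and $Q$. Finding $PBQ$ can be much cheaper than finding $B$, $PB$, or $BQ$. For example, let

$$P=\begin{pmatrix}I&\\&w^T\end{pmatrix},\qquad B=\begin{pmatrix}B_1&\\&B_2\end{pmatrix},\qquad Q=\begin{pmatrix}v&\\&I\end{pmatrix},$$

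where $B_1,B_2$ are large and dense. Each of $B$, $PB$, and $BQ$ contains a whole dense block, yet one forward product and one reverse product give $PBQ$. The seeds depend on $v$ and $w$. In a network, these vectors are themselves unknown.

**DEFINITION 1.** Let $\mathcal N$ be a linear space of matrices. A pair $(V,W)$ *determines* $(\mathcal N;P,Q)$ if

$$E\in\mathcal N,\quad EV=0,\quad W^TE=0\quad\Longrightarrow\quad PEQ=0.$$

The smallest total number of columns in such a pair is denoted by $\kappa(\mathcal N;P,Q)$.

*The local problem.* Given $\mathcal N,P,Q$, find a determining pair with $\kappa(\mathcal N;P,Q)$ columns.

When $P$ and $Q$ are identity matrices and $\mathcal N$ is given by a sparsity pattern, this is the problem of [4] with arbitrary real seeds and arbitrary linear extraction. In general the condition in Definition 1 is semialgebraic. An optimal pair can therefore be selected by a semialgebraic, and hence measurable, rule. We fix such a rule.

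**DEFINITION 2.** The *local number* of component $b$ at instance $C$ is $\kappa_b(C)=\kappa(\mathcal L_b;P_b,Q_b)$.

**THEOREM 3.1.** *Every method satisfies $t_b\ge\kappa_b(C)$, for every instance $C$ and every $b$.*

*Proof.* If $t_b<\kappa_b(C)$, then at termination some $E\in\mathcal N_b$ has $P_bEQ_b\ne0$. Replacing $C_b$ by $C_b+E$ changes $J$ but changes none of the answers. $\square$

The local problem has a dual description. Write $\langle G,E\rangle=\operatorname{tr}(G^TE)$.

**LEMMA 3.2.** *Let $\mathcal L$ be defined over $k$, and let $P,Q,\Theta$ be any real matrices of compatible sizes. Put $G=P^T\Theta Q^T$, and let $\mu$ be the least rank of a matrix in $G+\mathcal L^\perp$. Then $\mu\le\kappa(\mathcal L;P,Q)$. Moreover, there are matrices $\Phi,\Psi$, with $\mu$ columns each, such that for every derivation $\partial$ over $k$,*

$$E\in\mathcal L,\quad E\Psi=0,\quad\Phi^TE=0\quad\Longrightarrow\quad\langle\partial G,E\rangle=0. \tag{3.1}$$

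*Proof.* Let $(V,W)$ be an optimal determining pair. Since $\langle G,E\rangle=\langle\Theta,PEQ\rangle$, the matrix $G$ is orthogonal to the intersection of the spaces $\mathcal L$, $\{E:EV=0\}$, and $\{E:W^TE=0\}$. It therefore lies in the sum of their orthogonal complements. Thus $G\in\xi V^T+W\eta^T+\mathcal L^\perp$ for some matrices $\xi,\eta$, which proves the first claim.

Now write $G=\Phi\Psi^T+\Lambda$, where $\Phi,\Psi$ have $\mu$ columns and $\Lambda\in\mathcal L^\perp$. Then

$$\partial G=(\partial\Phi)\Psi^T+\Phi(\partial\Psi)^T+\partial\Lambda.$$

The space $\mathcal L^\perp$ is defined over $k$, so it contains $\partial\Lambda$. Each of the three terms is orthogonal to every $E$ as in (3.1). $\square$

**COROLLARY 3.3.** *For fixed $\mathcal L,P,Q$ and almost every $\Theta$, we have $\mu\le\kappa(\mathcal L;P,Q)\le2\mu$.*

*Proof.* Let $k$ be generated by the entries of $P$, $Q$, and a basis of $\mathcal L$. For almost every $\Theta$ its entries are algebraically independent over $k$, so $\partial\Theta$ is arbitrary. Then (3.1) says that $(\Psi,\Phi)$ is a determining pair. $\square$

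For a sparse component, $\kappa_b$ is thus within a factor of two of the least rank of a matrix that agrees with $P_b^T\Theta Q_b^T$ on the sparsity pattern, where $\Theta$ is random.

## 4. Dense components

We begin with an observation about a single dense matrix. Suppose that $Qx\notin\operatorname{range}V$ and $P^Ty\notin\operatorname{range}W$. Then there is a matrix $E$ with

$$EV=0,\qquad W^TE=0,\qquad y^TPEQx\ne0. \tag{4.1}$$

Indeed, take $E=fg^T$, where $f$ is the part of $P^Ty$ orthogonal to $\operatorname{range}W$ and $g$ is the part of $Qx$ orthogonal to $\operatorname{range}V$. Consequently a dense component has

$$\kappa_b(C)=\min(\operatorname{rank}P_b,\operatorname{rank}Q_b).$$

Let $p_b$ and $q_b$ be the largest ranks of $P_b$ and $Q_b$ over all instances. Almost every instance attains all of them.

**THEOREM 4.1.** *If all components are dense, there is a method with $t_b\le\min(p_b,q_b)$ for every $b$ and every instance. For almost every instance it has $t_b=\kappa_b(C)$ for all $b$.*

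The method rests on the fact that the optimal seeds for some component can always be chosen without knowing the instance.

**LEMMA 4.2.** *Suppose that all components are dense and that $q_a>q_b$ for every $a<b$. Then there is a subspace $\mathcal V$ of dimension $q_b$ that contains $\operatorname{range}Q_b$ for every instance.*

*Proof.* Choose a product $\mathcal B$ of open balls, one in each $\mathcal L_a$, on which all the $Q_a$ have their largest ranks. Take an instance in $\mathcal B$ and an index $a<b$. Changing $C_a$ by $E$ changes $Q_b$ to $Q_b+HEQ_a$, where $H=T_bM_{b-1}\cdots M_{a+1}S_a$.

We claim that $\operatorname{range}H\subseteq\operatorname{range}Q_b$. Suppose instead that $Hu\notin\operatorname{range}Q_b$. Since $q_a>q_b$, some $x$ has $Q_bx=0$ and $Q_ax\ne0$. Choose $E$ with $EQ_ax=u$. For small $\epsilon\ne0$, the range of $Q_b+\epsilon HEQ_a$ contains $Hu$ and a small perturbation of a basis of $\operatorname{range}Q_b$. Its dimension exceeds $q_b$, a contradiction.

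Changing one component within $\mathcal B$ therefore leaves $\operatorname{range}Q_b$ unchanged. So this range is a fixed space $\mathcal V$ on $\mathcal B$. The inclusion $\operatorname{range}Q_b\subseteq\mathcal V$ is a system of polynomial equations in the instance. It holds on an open set, and hence everywhere. $\square$

*Proof of Theorem 4.1.* We use induction on $r$. Consider the smallest of the $2r$ numbers $p_b,q_b$. Transposing (2.1) if necessary, assume that it is one of the $q_b$, and take the first such $b$. Lemma 4.2 applies. Multiply $C_b$ by a basis of $\mathcal V$, using $q_b=\min(p_b,q_b)$ products.

Any candidate $\hat C_b$ now satisfies $(\hat C_b-C_b)Q_b=0$. We may therefore replace $C_b$ by $\hat C_b$ without changing $J$. If $r=1$, we are done. Otherwise, absorb the now known factor $M_b$ into a neighboring factor. The result is a structure with $r-1$ dense components. Fixing one component cannot increase the largest ranks for the others, so the induction hypothesis gives the upper bound. The last assertion follows from Theorem 3.1. $\square$

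At each step, the ranks and the space $\mathcal V$ can be read, with probability one, from a random instance of the current structure. This takes polynomially many arithmetic operations and no AD products.

The optimum has a graph interpretation when each $u_b$, and $F(x)$, is simply a list of distinct scalar variables computed earlier or supplied as input. Form a directed graph on the scalar variables, with an arc from each argument of $F_b$ to each result of $F_b$.

**COROLLARY 4.3.** *For such a network of dense components and almost every instance, the optimal $t_b$ is the smaller of the following two numbers:*

- *the fewest vertices that meet all paths from $x$ to $u_b$;*
- *the fewest vertices that meet all paths from $y_b$ to $F(x)$.*

*Proof.* The entries of $Q_b$ and $P_b$ are sums of path weights, with an independent weight on each arc. By Lindström's lemma [12], a minor is the signed sum of the weights of the corresponding systems of vertex-disjoint paths. Different systems give different monomials. Hence $q_b$ and $p_b$ are maximum numbers of vertex-disjoint paths. Apply Menger's theorem and Theorem 4.1. $\square$

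## 5. Alternating passes

For sparse components the greedy argument breaks down. As the example in section 3 suggests, one part of a component may be waiting for information from upstream while another part waits for information from downstream. We instead make alternating forward and reverse passes, doubling the number of directions each time. Each pass computes only what may still affect $J$.

### 5.1. The algorithm

At any stage put $\mathcal E_b=S_b\mathcal N_bT_b$. This is the space of changes in $M_b$ that have not been ruled out. Define

$$\begin{aligned}
\mathcal R_0&=\mathbb R^n,&\mathcal R_b&=M_b\mathcal R_{b-1}+\operatorname{span}(\mathcal E_b\mathcal R_{b-1}),\\
\mathcal Z_r&=\{0\},&\mathcal Z_{b-1}&=\{z:\ M_bz\in\mathcal Z_b,\ \mathcal E_bz\subseteq\mathcal Z_b\}.
\end{aligned} \tag{5.1}$$

The space $\mathcal R_b$ is spanned by the directions that can arise after step $b$ in some candidate instance. The space $\mathcal Z_b$ consists of the directions there that affect the output in no candidate instance. Neither changes if $M_b$ is replaced by $\hat M_b=A_b+S_b\hat C_bT_b$ for a candidate $\hat C_b$. Both can therefore be computed from the answers so far, and both are defined over the field $k$ of the stage.

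**FORWARD PASS OF WIDTH $K$**

1. Compute the spaces $\mathcal Z_b$, and matrices $\Pi_b$ with $\ker\Pi_b=\mathcal Z_b$. Keep them fixed during the pass.
2. Draw a Gaussian $n$-by-$K$ matrix $X_0$ of full rank, and set $\hat X_0=X_0$.
3. For $b=1,\dots,r$:
   - solve the local problem $(\mathcal N_b;\ \Pi_bS_b,\ T_b\hat X_{b-1})$ and make the resulting products;
   - update $\mathcal N_b$, choose a candidate $\hat C_b$, and set $\hat X_b=\hat M_b\hat X_{b-1}$.

A *reverse pass* is a forward pass for the transposed structure $J^T=M_1^T\cdots M_r^T$.

**ALTERNATING PASSES (AP)**

1. Set $\ell=\lceil\log_2\min(m,n)\rceil$.
2. Perform passes of widths $1,2,4,\dots,2^\ell$ in alternating directions. Choose the first direction so that the last pass is forward if $n\le m$, and reverse otherwise.
3. Solve $JX_0=\hat X_r$ for $J$, using the last pass. If that pass is reverse, solve the transposed equation.

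**THEOREM 5.1.** *For every structure and every instance, Algorithm AP returns the exact $J$. For almost every instance $C$, with probability one,*

$$t_b\ \le\ 1+\sum_{s=1}^{\ell}\min\bigl(2^s,\,4\kappa_b(C)\bigr)\ \le\ 1+4\ell\,\kappa_b(C)\qquad\text{for all } b.$$

### 5.2. What a pass computes

For a subspace $\mathcal U$, let $\mathcal U^K$ denote the space of matrices with $K$ columns, all in $\mathcal U$. Consider a forward pass of width $K$. Unprimed spaces refer to its beginning and primed spaces to its end. Let $X_b=M_b\cdots M_1X_0$ be the true directional derivatives. We claim that

$$\mathcal E_b'X_{b-1}\subseteq\mathcal Z_b^K,\qquad \hat X_b-X_b\in\mathcal Z_b^K. \tag{5.2}$$

Assume that $\hat X_{b-1}-X_{b-1}\in\mathcal Z_{b-1}^K$, which holds for $b=1$. By (5.1), $M_b$ and every $H\in\mathcal E_b$ map this difference into $\mathcal Z_b^K$. The local problem at $b$ is therefore unchanged if $\hat X_{b-1}$ is replaced by $X_{b-1}$. Solving it gives the first relation in (5.2). The second follows from

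$$\hat X_b-X_b=(\hat M_b-M_b)\hat X_{b-1}+M_b(\hat X_{b-1}-X_{b-1}),\qquad \hat M_b-M_b\in\mathcal E_b'.$$

In particular $\hat X_r=JX_0$. If $K\ge n$, then $X_0$ has rank $n$ and this equation determines $J$. The correctness assertion of Theorem 5.1 follows.

Now let the next pass be a reverse pass, with seed matrix $Y\in\mathbb R^{m\times2K}$. Taking orthogonal complements in (5.1) shows that the spaces $(\mathcal R_b')^\perp$ play the role of the $\mathcal Z_b$ in the transposed structure. By the preceding argument, a pair $(V,W)$ is determining for the local problem at $b$ in this reverse pass exactly when

$$E\in\mathcal N_b',\quad EV=0,\quad W^TE=0\quad\Longrightarrow\quad Y^TP_bET_b\,\mathcal R_{b-1}'=0. \tag{5.3}$$

### 5.3. Why the next pass is cheap

The space $T_b\mathcal R_{b-1}'$ in (5.3) can be far larger than $\operatorname{range}Q_b$. So it is not evident that (5.3) has anything to do with $\kappa_b$. The link is that, apart from directions that cannot affect the output, any $K$ vectors in $\mathcal R_{b-1}'$ form a first-order variation of $X_{b-1}$.

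Let $k$ be the field at the beginning of the forward pass. By Lemma 2.1 we may assume that $C$ is generic at that stage. The matrices $X_0$ and $Y$ are fresh Gaussian matrices. Thus, with probability one, their entries and the coordinates of $C-\hat C$ at that stage are jointly algebraically independent over $k$. A derivation over $k$ can then be chosen with arbitrary values of $\partial X_0$ and $\partial Y$, and with arbitrary values $\partial C_a\in\mathcal N_a$.

Let $\mathcal D_b$ be the set of derivations over $k$ that vanish on $Y$ and on $C_{b+1},\dots,C_r$. Put $\mathcal T_b=\{\partial X_b:\partial\in\mathcal D_b\}$. The product rule gives

$$\mathcal T_0=\mathbb R^{n\times K},\qquad\mathcal T_b=M_b\mathcal T_{b-1}+\mathcal E_bX_{b-1}. \tag{5.4}$$

**LEMMA 5.2.** *Under the independence assumption just stated, $(\mathcal R_b')^K\subseteq\mathcal T_b+\mathcal Z_b^K$ for $b=0,\dots,r$.*

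*Proof.* The case $b=0$ is clear. For $b>0$, the space $(\mathcal R_b')^K$ is spanned by the matrices $M_bD$ and $HD$ with $D\in(\mathcal R_{b-1}')^K$ and $H\in\mathcal E_b'$. By induction we can write

$$D=\partial X_{b-1}+Z,\qquad\partial\in\mathcal D_{b-1},\quad Z\in\mathcal Z_{b-1}^K.$$

By (5.1), both $M_bZ$ and $HZ$ lie in $\mathcal Z_b^K$. By (5.4), $M_b\,\partial X_{b-1}\in\mathcal T_b$. It remains to treat $H\,\partial X_{b-1}$.

By (5.2), $HX_{b-1}$ lies in $\mathcal Z_b^K$, which is defined over $k$. Hence

$$H\,\partial X_{b-1}+(\partial H)X_{b-1}\in\mathcal Z_b^K.$$

Also $H\in\mathcal E_b'\subseteq\mathcal E_b$, and $\mathcal E_b$ is defined over $k$, so $\partial H\in\mathcal E_b$. Thus $(\partial H)X_{b-1}\in\mathcal T_b$ by (5.4), and $H\,\partial X_{b-1}\in\mathcal T_b+\mathcal Z_b^K$. $\square$

*Proof of the bound in Theorem 5.1.* A pass of width $K$ makes at most $K$ products with each component, because $V=T_b\hat X_{b-1}$ is always a feasible choice. It suffices to show that each pass after the first makes at most $4\kappa_b(C)$ products with component $b$. Transposition does not change $\kappa_b(C)$. We may therefore consider a reverse pass of width $2K$ that follows a forward pass of width $K$, as above.

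Split $Y=(Y_1,Y_2)$ into two matrices with $K$ columns each. For $i=1,2$, apply Lemma 3.2 to $\mathcal L_b$ and

$$G_i=P_b^T(Y_iX_0^T)Q_b^T=(P_b^TY_i)(T_bX_{b-1})^T.$$

We obtain matrices $\Phi_i,\Psi_i$, each with at most $\kappa_b(C)$ columns. Set $V=(\Psi_1,\Psi_2)$ and $W=(\Phi_1,\Phi_2)$. We verify (5.3) for this pair.

Let $E\in\mathcal N_b'$ satisfy $EV=0$ and $W^TE=0$. Every $\partial\in\mathcal D_{b-1}$ vanishes on $P_b$, $T_b$, and $Y_i$. So (3.1) gives

$$0=\langle\partial G_i,E\rangle=\operatorname{tr}\bigl(Y_i^TP_bET_b\,\partial X_{b-1}\bigr).$$

Thus the functional $D\mapsto\operatorname{tr}(Y_i^TP_bET_bD)$ vanishes on $\mathcal T_{b-1}$. It also vanishes on $\mathcal Z_{b-1}^K$, because $S_bET_b\mathcal Z_{b-1}\subseteq\mathcal Z_b$ and $M_r\cdots M_{b+1}\mathcal Z_b=0$. By Lemma 5.2 it vanishes on $(\mathcal R_{b-1}')^K$. Taking matrices $D$ with a single nonzero column, we conclude that $Y_i^TP_bET_b\mathcal R_{b-1}'=0$ for $i=1,2$.

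This proves (5.3) with at most $4\kappa_b(C)$ columns. The pair just constructed depends on the unknown instance, but the algorithm does not need to find it. Its existence bounds the optimum of a local problem whose data the algorithm knows. $\square$

Lemma 5.2 does not use the optimality of earlier local solutions. If the local problems are solved only to within a factor $\alpha$, the bound in Theorem 5.1 is simply multiplied by $\alpha$.

The exceptional instances can be covered at the price of an arbitrarily small backward error. Let $\bar\kappa_b=\max_C\kappa_b(C)$. By Theorem 3.1, every method needs at least $\bar\kappa_b$ products with component $b$ in the worst case.

**COROLLARY 5.3.** *For every instance $C$ and every $\epsilon>0$, one can obtain the exact Jacobian of an instance within distance $\epsilon$ of $C$. With probability one this takes at most $1+4\ell\bar\kappa_b$ products with each component $b$.*

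*Proof.* Draw $\Delta$ uniformly from the ball of radius $\epsilon$ in $\prod_b\mathcal L_b$, and run AP on $C+\Delta$. Each product with $C_b+\Delta_b$ costs one product with $C_b$. $\square$

## 6. The logarithm is necessary

We now show that, for general spaces $\mathcal L_b$, the dependence on $\min(m,n)$ in Theorem 5.1 is best possible up to a constant. The components in our example are block diagonal with repeated blocks, and they are very numerous.

**THEOREM 6.1.** *Let $c\ge1$ be an integer and let $m=n=2^c$. There is a structure with $\kappa_b(C)\le1$ for all $b$ and $C$ that has the following property. For every method and almost every instance, with probability one, more than half of the components have $t_b>c$.*

### 6.1. The construction

Put $N=(c+1)n+1$. For $1\le i,j\le n$ we define a network $\Gamma_h(i,j)$ of *depth* $h$ and *type* $(i,j)$. Its value is an $i$-by-$j$ matrix. It has a distinguished dense unknown block $B$, called its *root*, to which we assign the *multiplicity* $\min(i,j)$.

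The network $\Gamma_0(i,j)$ consists of its root alone and has value $B$. For $h>0$ the value is $PBQ$, where

- $Q$ stacks vertically the values of $N$ copies of $\Gamma_{h-1}(i',j)$ for each $i'=1,\dots,n$, called the *input children*;
- $P$ places side by side the values of $N$ copies of $\Gamma_{h-1}(i,j')$ for each $j'=1,\dots,n$, called the *output children*.

All blocks consist of distinct unknowns. By induction, $Q$ can have full column rank and $P$ full row rank, so the value ranges over all $i$-by-$j$ matrices.

Let $\Gamma=\Gamma_{2c}(n,n)$, and let $g>c$ be its number of blocks. Order the blocks recursively, with input children first, then the root, then output children. This is a valid order of evaluation. By Ramsey's theorem there is a number $R$ such that every coloring of the pairs of an $R$-element set with $\binom{2c}{c}$ colors has a monochromatic subset of size $g$. Take $r=2R$.

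For each $g$-element subset of $\{1,\dots,r\}$, take a separate copy of $\Gamma$ and assign its blocks, in order, to the components in that subset. Let $J$ be the sum of the values of all these copies.

The matrix $C_b$ is block diagonal. For each block $B$ assigned to $b$, of multiplicity $\nu$, it contains $\nu$ repetitions of $B$ and $\nu$ repetitions of $B^T$. This defines $\mathcal L_b$. One repetition of $B$ is connected as prescribed by $\Gamma$, and the results of the others are unused. A single product with $C_b$ thus amounts to $\nu$ products $Bv$ and $\nu$ products $w^TB$, for every assigned block at once.

For a root of type $(i,j)$, these products suffice to obtain $BQ$ if $j\le i$, and $PB$ if $i\le j$. (At depth zero, take $P$ and $Q$ to be identity matrices.) Either one fixes $PBQ$. Each copy of $\Gamma$ has at most one block in component $b$. Therefore $\kappa_b(C)\le1$.

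### 6.2. The order of the products

Fix a run of a method in which $C$ is generic at every stage. Suppose that at least $R$ components have $t_b\le c$. By Lemma 2.1, it suffices to derive a contradiction. Appending products with the zero vector, we may assume that these components have exactly $c$ products each.

A *sweep of width $w$* over a set of components visits them in increasing or decreasing order and makes $w$ consecutive products with each. Products with components outside the set are ignored.

**LEMMA 6.2.** *There is a set $\Omega$ of $g$ components on which the run is a succession of sweeps whose widths sum to $c$.*

*Proof.* Let $\tau_s(b)$ be the time of the $s$th product with component $b$. Among the components with $c$ products, color each pair $a<b$ by the way in which its $2c$ times are interleaved. Let $\Omega$ be a monochromatic set of size $g$. Each $\tau_s$ is monotone on $\Omega$.

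Call an index $s<c$ an *ascent* if $\tau_{s+1}(a)<\tau_s(b)$ for $a<b$ in $\Omega$. Call it a *descent* if $\tau_{s+1}(b)<\tau_s(a)$ for $a<b$ in $\Omega$, and a *break* otherwise. At a break, all the $s$th products precede all the $(s+1)$st products. At an ascent, both $\tau_s$ and $\tau_{s+1}$ are increasing, and at a descent both are decreasing. Hence an ascent is never adjacent to a descent.

Cut the list $1,\dots,c$ after each break. A piece of length one is a sweep of width one. Consider a piece $s,\dots,s+w-1$ with $w>1$, and suppose that $s,\dots,s+w-2$ are ascents. For $b_1<\dots<b_w$ in $\Omega$,

$$\tau_{s+w-1}(b_1)<\tau_{s+w-2}(b_2)<\dots<\tau_s(b_w).$$

Since $\Omega$ is monochromatic, $\tau_{s+w-1}(a)<\tau_s(b)$ for all $a<b$ in $\Omega$. So the piece is an increasing sweep of width $w$. Descents give decreasing sweeps in the same way. $\square$

### 6.3. What a sweep can learn

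From now on we consider only the copy of $\Gamma$ assigned to $\Omega$. Take one of its subnetworks, with value $U$. At a given stage, let $\rho$ be the dimension of the space of vectors $x$ for which $Ux$ is the same for all candidates. Define $\lambda$ in the same way for $y^TU$.

If the depth is positive, write $U=PBQ$, and let $BV$ and $W^TB$ be all the products made with the root so far. Put

$$\rho^*=\dim\{x:Qx\in\operatorname{range}V\},\qquad\lambda^*=\dim\{y:P^Ty\in\operatorname{range}W\},$$

where $P$ and $Q$ have their true values. For a subnetwork of type $(i,j)$, perturbing only the root as in (4.1) gives

$$\lambda^*<i\ \Longrightarrow\ \rho\le\rho^*,\qquad\qquad\rho^*<j\ \Longrightarrow\ \lambda\le\lambda^*. \tag{6.1}$$

The next lemma says that a method cannot choose good seeds for a root before it has learned about the children.

**LEMMA 6.3.** *If at some stage $N$ input children of a subnetwork have $\rho\le K$, then the subnetwork has $\rho^*\le K$ at that stage. The same holds for output children, $\lambda$, and $\lambda^*$.*

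*Proof.* The matrix $V$ has at most $cn$ columns. The homogeneous system $Qx=Vz$ therefore has at most $N-1$ unknowns, and it is equivalent to at most $N-1$ of its scalar equations. One of the $N$ children, with value $U'$, contributes none of these equations.

Let $k'$ be generated by the field $k$ of the stage and by all blocks outside that child. The solution space of the system is defined over $k'$. The candidate set is a Cartesian product over the blocks, so genericity implies that the free coordinates of the child's blocks are algebraically independent over $k'$.

Take a solution $(x,z)$ with entries in $k'$. Then $U'x$ is a subvector of $Vz$, so its entries lie in $k'$. These entries are also polynomials over $k'$ in the child's free coordinates. The polynomials must be constant, and hence $U'x$ is the same for all candidates. Such vectors $x$ span $\{x:Qx\in\operatorname{range}V\}$, so $\rho^*\le K$. The second assertion follows by transposition. $\square$

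*Proof of Theorem 6.1.* Let $I(h,K)$ be the following statement: every subnetwork of depth at least $h$, and of type $(i,j)$ with $i,j>K$, has $\rho\le K$ and $\lambda\le K$. Initially $I(0,0)$ holds, since each value ranges over all matrices of its size.

Suppose that $I(h,K)$ holds before a sweep of width $w$. Put $K'=(w+1)(K+1)-1$, and assume that $K'<n$. We show that $I(h+2,K')$ holds after the sweep. By symmetry we may assume that the sweep is increasing.

First take a subnetwork of depth at least $h+1$ and type $(i,j)$ with $i,j>K$. When its root has just received its last product of the sweep, its output children have received no product in this sweep. Those of type $(i,n)$ still have $\lambda\le K$. Lemma 6.3 gives $\lambda^*\le K$, and $\lambda^*$ does not change during the rest of the sweep. By (6.1), at the end of the sweep

$$\lambda^*\le K\qquad\text{and}\qquad\rho\le\rho^*. \tag{6.2}$$

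Before the sweep we had $\rho^*\le K$, by Lemma 6.3 applied to the input children of type $(n,j)$. The sweep adds at most $wi$ columns to $V$, and each column raises $\rho^*$ by at most one. In particular, at the end of the sweep,

$$i=K+1\quad\Longrightarrow\quad\rho\le K+w(K+1)=K'. \tag{6.3}$$

Now take a subnetwork of depth at least $h+2$ and type $(i,j)$ with $i,j>K'$. By (6.3), its input children of type $(K+1,j)$ have $\rho\le K'$ at the end of the sweep. Lemma 6.3 gives $\rho^*\le K'<j$. By (6.1) and (6.2), $\rho\le K'$ and $\lambda\le K$. This proves $I(h+2,K')$.

There are at most $c$ sweeps, and their widths $w_1,w_2,\dots$ sum to $c$. Thus

$$\prod_s(w_s+1)\le2^c=n,$$

so the condition $K'<n$ holds at every step. At termination, $I(2c,K)$ holds for some $K<n$. The value of our copy of $\Gamma$ is therefore not the same for all candidates. Varying this copy alone changes $J$ without changing any answer, a contradiction. Hence fewer than $R=r/2$ components have $t_b\le c$. $\square$

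## 7. Concluding remarks

When cost is measured in AD products, the structured Jacobian problem nearly separates into one problem for each component. For almost every instance, not knowing the rest of the network costs a component at most a factor $O(\log\min(m,n))$. This order is attained for general linear structure. When all components are dense there is no loss at all.

Three questions remain. First, the example in section 6 uses repeated blocks, and we do not know whether a constant factor is possible when every $\mathcal L_b$ is given by a sparsity pattern. Second, we do not know whether the count in Corollary 5.3 can be achieved for every instance with no backward error. Third, an efficient implementation of AP needs a good algorithm for the local problem, which extends the task addressed by bicoloring from $B$ to $PBQ$. Any approximation guarantee for that single-matrix problem would carry over, through Theorem 5.1, to entire networks.
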